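# The Exact Cost of Node-Specific Ranks in Wilcoxon Random Forests for Low-Noise Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wilcoxon random forest (WRF) of Shi, Shepherd and Li ranks the outcomes afresh in every node. Its consistency proof assumes that the forest weights localize, and its simulations suggest that it loses little to squared-error splitting under Gaussian errors. We study how far these findings extend. Consider additive models of total variation at most one, with at most $n^4$ arbitrarily dependent covariates and $N(0,\sigma^2)$ errors, $\sigma\le1$. When $\log\log n\ll\log(1/\sigma)\ll\log n$, the worst-case excess continuous ranked probability score of the best-tuned WRF is

$$
(1+o(1))\sqrt{\frac{\log(1/\sigma)}{6\log_2 n}} .
$$

The upper bound needs no localization assumption. The lower bound comes from a linear model that defeats every choice of leaf size, depth, *mtry*, subsample size and number of trees. Less noise thus makes the worst case worse. The WRF can be uniformly consistent on this class if and only if $\sigma=n^{-o(1)}$, whereas a suitably tuned quantile regression forest attains $O(1/\sqrt{\log n})$ for every $\sigma$. We exhibit the same mechanism with two independent covariates, both offered at every node, where a subgroup can be masked exactly up to a prevalence of about 15.9%. Binning the ranks once before growing each tree restores uniform consistency on the additive class.

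## 1 Introduction

Rank methods are popular in biomedical research because their robustness is usually cheap. In the two-sample shift model, the Pitman efficiency of the Wilcoxon test relative to the $t$-test is never below $0.864$ (Hodges and Lehmann, 1956). With normal scores it is never below one (Chernoff and Savage, 1958). It is natural to hope for a similar guarantee when a rank test is applied recursively to grow a tree.

Our motivating example is the Wilcoxon random forest (WRF) of Shi, Shepherd and Li (2026). It modifies the quantile regression forest (QRF; Meinshausen, 2006) by computing the sum of squared errors (SSE) from node-specific midranks. Shi et al. prove consistency for a fixed distribution, assuming that the forest weights concentrate near the prediction point. They do not derive this assumption from the splitting rule. In their simulation with homoscedastic Gaussian errors, the WRF and QRF differ by at most 2%.

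For SSE splitting, localization need not be assumed in additive models (Scornet et al., 2015). Klusowski and Tian (2024) obtain a mean squared error of order $1/\log n$ under a total variation constraint, for arbitrary covariate distributions in high dimension. Known negative results concern specially arranged classification problems (Biau et al., 2008), the cost of leaf averaging (Tan et al., 2022), interactions without marginal effects (Tan et al., 2024), and bounded leaf sizes (Chetverikov et al., 2026). These results do not distinguish rank-based from SSE splitting.

In this paper, we identify a cost that comes from re-ranking and compute it. The SSE reductions in a tree add up to at most the variance of the outcome. Node-specific ranks have no such budget, because every node stretches its remaining variation back to full scale. A numerically negligible feature of the outcome can therefore win the split at every depth. We show that the budget for a Wilcoxon tree is instead the mutual information between covariates and outcome, which grows as the noise shrinks. We then construct a linear model in which the tree spends essentially the whole budget on a negligible feature. For the additive class and noise range stated in the abstract, the two bounds agree, including the constant.

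Several ingredients have earlier sources. The upper bound follows the plan of Klusowski and Tian (2024), who bound the error in a node by the gain of its best split. Our version of that step uses the link between Wilcoxon scores and Gini's mean difference that underlies rank regression (Jaeckel, 1972). Diverting a greedy tree with a long supply of attractive splits is an idea of Biau et al. (2008). We generate such splits by posterior matching, a scheme from feedback communication (Horstein, 1963; Shayevitz and Feder, 2011).

Section 2 reviews the WRF and analyzes a model with two covariates. Section 3 gives the worst-case results and compares the WRF with two alternatives. Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Node-Specific Ranks in a Wilcoxon Regression Tree

### 2.1 Review of the Splitting Criterion and the Forest

Let $(\mathbf X_i,Y_i)$, $i\le n$, be an i.i.d. sample with $\mathbf X_i\in[0,1]^p$ and conditional distribution function $F(y\mid\mathbf x)$. A split $(j,s)$ divides a node $A$ into $L=A\cap\{x_j\le s\}$ and $R=A\cap\{x_j>s\}$. Let $(\mathbf X,Y)$ and $(\mathbf X',Y')$ be independent draws from the conditional law $P_A$ given $\mathbf X\in A$. Put $t=P_A(L)$ and $q=t(1-t)$, and define

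$$
D=E_A\big[\mathbf 1_L(\mathbf X)\mathbf 1_R(\mathbf X')\operatorname{sgn}(Y'-Y)\big],\qquad G=\frac{D^2}{q}, \tag{1}
$$

with $G=0$ if $q=0$. We call $G$ the *gain* of the split. Let $\hat G$ be the same quantity under the empirical law of the $N$ tree-building observations in $A$. By Proposition 1 of Shi et al., their rank-based impurity reduction equals $N^3\hat G/4$. The Wilcoxon tree therefore maximizes $\hat G$.

Each of $B$ trees is grown on $m\le n$ observations drawn without replacement. At each node, a uniformly random set of *mtry* covariates is offered. A split is *admissible* if both children contain at least $k\ge1$ of the $m$ observations. The tree takes the best admissible split on an offered covariate, with ties broken arbitrarily, and stops if there is none. It may also be stopped earlier or pruned by any rule. A *tuning* is a choice of $(B,m,\textit{mtry},k)$, which may depend on the model but not on the data, together with such a rule.

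Each tree predicts the empirical distribution function of all training outcomes in the leaf containing $\mathbf x$. The average over trees has the form

$$
\hat F(y\mid\mathbf x)=\sum_{i=1}^n w_i(\mathbf x)\mathbf 1(Y_i\le y).
$$

The localization assumption of Shi et al. says that the total weight outside any neighborhood of $\mathbf x$ tends to zero in probability.

### 2.2 A Linear Model with Two Covariates

Let $U\sim\text{Uniform}(0,1)$, $Z\sim\text{Bernoulli}(\lambda)$ and $\epsilon\sim N(0,1)$ be independent, with $0<\lambda\le1/2$. Take $\mathbf X=(U,Z)$ and

$$
Y=U+Z+\sigma_n\epsilon,\qquad 0\le\sigma_n\to0. \tag{2}
$$

Fix $\mathbf x=(u,1)$ with $0<u<1$, so that $F(1\mid\mathbf x)\to0$. Let $\Omega_n=\sum_iw_i(\mathbf x)\mathbf 1(Z_i=0)$ be the weight given to the wrong group. Define

$$
\lambda^*=\tfrac12\Big(1-\sqrt{2\sqrt3-3}\Big)\approx0.159 .
$$

**Theorem 1 (Masking of a separated subgroup).** *In model (2), let $\textit{mtry}=2$, $m=\lceil(1-e^{-1})n\rceil$, $k/\log n\to\infty$ and $k/n\to0$. Grow any number of trees until no admissible split remains.*

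*(a) If $\lambda<\lambda^*$ and $n\sigma_n/k\to0$, then with probability tending to one a given tree has no split on $Z$. Both $\Omega_n$ and $\hat F(1\mid\mathbf x)$ converge in probability to $1-\lambda$.*

*(b) If $\lambda>\lambda^*$, or if $n\sigma_n/k\to\infty$, then $\Omega_n\to0$ in probability.*

For example, let $\lambda=0.1$. The population SSE reduction at the root is $0.09$ for $Z$ and at most $1/16$ for $U$, so SSE prefers $Z$ at once. Without noise, the WRF puts 90% of its weight on the wrong group. Adding enough noise removes this weight.

This is a property of the population criterion. It differs from the sampling bias toward covariates with many cut points (Strobl et al., 2007). Changing the rank scores does not remove it.

**Proposition 1 (Other rank scores).** *In the setting of Theorem 1, let $\sigma_n=0$. Apply SSE splitting to scores $a_N(r)$ of the node-specific ranks $r$. Suppose that $z\mapsto a_N(\lceil Nz\rceil)$ converges in $L^2(0,1)$ to a nonconstant function $\varphi$. Then there is $\lambda_\varphi>0$ such that the conclusions of Theorem 1(a) hold for all $\lambda<\lambda_\varphi$.*

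The proposition covers normal scores and Savage scores.

## 3 Worst-Case Accuracy of the Wilcoxon Random Forest

### 3.1 Evaluation Metric and Main Result

Like Shi et al., we evaluate predictions by the continuous ranked probability score (CRPS). For an independent test point $\mathbf X$, the expected CRPS of $\hat F$ exceeds that of the true distribution by

$$
\mathcal E=E\int\big\{\hat F(y\mid\mathbf X)-F(y\mid\mathbf X)\big\}^2\,dy .
$$

We consider models

$$
Y=f(\mathbf X)+\varepsilon,\qquad f(\mathbf x)=\sum_{j=1}^pf_j(x_j),\qquad\sum_{j=1}^p\mathrm{TV}(f_j)\le1,\qquad|f|\le1,\qquad p\le n^4 . \tag{3}
$$

Here the $f_j$ are left-continuous, TV is total variation, the law of $\mathbf X$ is arbitrary, and $\varepsilon$ is independent of $\mathbf X$. For a linear $f$, the total variation constraint bounds the $\ell_1$ norm of the coefficients.

For $0\le\sigma\le1$, let $\mathcal M_n(\sigma)$ be the set of models (3) with $\varepsilon\sim N(0,\sigma^2)$. Define

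$$
\mathcal R_n(\sigma)=\inf_{\text{tunings}}\ \sup_{\mathcal M_n(\sigma)}\mathcal E .
$$

Let $n^*(\tau,\sigma)$ be the least integer from which on $\mathcal R_n(\sigma)\le\tau$. Throughout, $\log$ is the natural logarithm, $\log(1/0)=\infty$, and $C$ denotes an absolute constant that may change between occurrences.

**Theorem 2 (Exact worst-case CRPS).**

*(a) If $\log(1/\sigma_n)/\log\log n\to\infty$ and $\log(1/\sigma_n)/\log n\to0$, then*

$$
\mathcal R_n(\sigma_n)=(1+o(1))\sqrt{\frac{\log(1/\sigma_n)}{6\log_2n}} .
$$

*(b) For any $\sigma_n\in[0,1]$, $\mathcal R_n(\sigma_n)\to0$ if and only if $\log(1/\sigma_n)=o(\log n)$.*

*(c) For every sufficiently small $\tau>0$,*

$$
\frac{1-C\tau^{1/4}}{6\tau^2}\le\liminf_{\sigma\downarrow0}\frac{\log_2n^*(\tau,\sigma)}{\log(1/\sigma)}\le\limsup_{\sigma\downarrow0}\frac{\log_2n^*(\tau,\sigma)}{\log(1/\sigma)}\le\frac1{6\tau^2}.
$$

By part (c), the sample size that guarantees accuracy $\tau$ grows as a power of $1/\sigma$, with exponent about $(\log2)/(6\tau^2)$.

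### 3.2 Upper and Lower Bounds

The upper bound uses a single tuning that does not depend on $\sigma$. The *reference tuning* has $m=\lceil(1-e^{-1})n\rceil$, $\textit{mtry}=p$, $k=1$, any $B$, and maximum depth

$$
K_n=\big\lfloor\log_2(n/\log^{10}n)\big\rfloor .
$$

Write $\mathrm{MI}(\mathbf X;Y)$ for mutual information in nats.

**Theorem 3 (Upper bound without localization).** *In model (3), let $\varepsilon$ have mean zero and satisfy $P(|\varepsilon|>z)\le2e^{-z^2/2}$ for all $z>0$. For $n$ larger than an absolute constant, the WRF with the reference tuning satisfies*

$$
\mathcal E\le\sqrt{\frac{\mathrm{MI}(\mathbf X;Y)}{6K_n}}+\frac C{\log^2n}.
$$

**Theorem 4 (Lower bound for every tuning).** *There are absolute constants $\kappa_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $K=\lceil\log_2n\rceil$ and $1/\log n\le\kappa\le\kappa_0$. Suppose that*

$$
\log\frac1\sigma\ \ge\ \frac{K\kappa^2}6+C_0\Big\{K\kappa^3+\sqrt{K\kappa^2\log(1/\kappa)}+\log(1/\kappa)\Big\}. \tag{4}
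$$

*Then $\mathcal M_n(\sigma)$ contains a linear model, with at most $C\kappa^{-1/2}$ nonzero coefficients, in which every tuning of the WRF has*

$$
\mathcal E\ge(1-C_0\kappa^{1/4})\,\frac\kappa6 .
$$

In this model, nearly all of the predictable variation comes from a subgroup indicator that is spread over several covariates. Splitting on one of them gains slightly less than $\kappa^2/9$. The outcome also has a tiny continuous component, and at each depth some covariate predicts its node-specific rank with gain about $\kappa^2/9$. Such a split halves the sample but reveals only about $\kappa^2/6$ nats. Under (4), the sample runs out before the noise hides the tiny component.

The proof uses only that each tree predicts a distribution function that is constant in $\mathbf x$ on each leaf. It therefore also covers honest leaf estimates and the cumulative probability model refinement of Shi et al.

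### 3.3 Forest Comparisons: WRF, QRF and a Binned WRF

Theorem 3 suggests limiting the information in the outcome before growing the tree. Let $M=\lceil\log n\rceil$. Let $c_l$ be the empirical $l/M$ quantile of the outcomes in the tree's subsample, and put

$$
b(y)=\sum_{l=1}^{M-1}\{\mathbf 1(y\ge c_l)+\mathbf 1(y>c_l)\}.
$$

The *binned WRF* chooses Wilcoxon splits using $b(Y_i)$ and estimates leaf distributions using $Y_i$. It remains invariant to strictly increasing transformations of the outcome. By QRF we mean the forest of Section 2.1 with SSE splitting on the raw outcomes.

**Proposition 2 (Bounds that are uniform in the noise level).** *Under the assumptions of Theorem 3 and with the reference tuning,*

$$
\mathcal E(\text{QRF})\le\frac C{\sqrt{\log n}},\qquad\mathcal E(\text{binned WRF})\le C\sqrt{\frac{\log\log n}{\log n}} .
$$

The first bound adapts the result of Klusowski and Tian (2024) to the CRPS. It shows that $\exp(C/\tau^2)$ observations give the QRF accuracy $\tau$ on $\mathcal M_n(\sigma)$ for every $\sigma$. By Theorem 2(c), for small fixed $\tau$, the ratio of the worst-case sample sizes of the QRF and WRF tends to zero as $\sigma\downarrow0$. In this sense the WRF has no Hodges–Lehmann bound, even under homoscedastic Gaussian errors.

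## 4 Discussion

In additive models, the localization assumption can be replaced by an explicit CRPS bound in terms of mutual information. In the range of Theorem 2(a), no tuning improves even the constant in that bound. These results do not contradict the consistency theorem of Shi et al., which concerns one fixed distribution. Our examples either vary with $n$ or have $\sigma=0$, where their continuity assumption fails. They show that a guarantee for the WRF cannot be uniform in the noise level.

The examples have limitations. Theorem 1 uses independent covariates but requires both to be offered at every node. Theorem 4 covers every *mtry*, but its design is high-dimensional and strongly dependent, and it uses repeated columns to handle $\textit{mtry}<p$. We have not determined the worst case for independent covariates under feature subsampling. We have also not determined the exact risk when $\log(1/\sigma)=O(\log\log n)$.

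The mechanism is most relevant when an outcome is almost a deterministic function of some covariates, as with a score computed from recorded measurements. Binning the ranks is a simple safeguard in that setting. Its finite-sample performance remains to be studied.

---

# Supplementary Materials

## S1 Technical Details and Proofs

### S1.1 Basic Properties of the Gain

In a node $A$, let $\Psi(y)=E_A\operatorname{sgn}(y-Y)$ be the centered population midrank. Antisymmetry of the sign gives $E_A\Psi(Y)=0$. It also makes pairs with both members in $R$ cancel. Hence

$$
D=E_A[\mathbf 1_R(\mathbf X)\Psi(Y)],\qquad|D|\le q,\qquad G\le|D|\le\tfrac12\sqrt G. \tag{S1}
$$

**Lemma 1 (Stability).** *Fix a node and a split.*

*(i) Suppose two laws on the node differ by at most $\eta$ on $L\times J$ and $R\times J$, for every interval $J$. Then their gains differ by at most $9\eta$. This remains true if the sign in (1) is replaced by any kernel with values in $[-1,1]$ that is monotone in each argument.*

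*(ii) If $Y=Y^0+\sigma\epsilon$, the gains for $Y$ and $Y^0$ differ by at most $4\phi_A$, where*

$$
\phi_A=P_A\big(|Y^0-Y^{0\prime}|\le\sigma|\epsilon-\epsilon'|\big).
$$

*Proof.* On the convex set $\{|D|\le q\}$, the partial derivatives of $D^2/q$ are bounded in absolute value by $2$ and $1$. Thus $|G-\tilde G|\le2|D-\tilde D|+|q-\tilde q|$.

For (i), $D$ is the integral of the kernel against $\nu_L\otimes\nu_R$, where $\nu_L$ and $\nu_R$ are the subprobability laws of $Y$ on the two children. A monotone $g$ with $|g|\le1$ equals $\int_0^1\{\mathbf 1(g>z)-\mathbf 1(g<-z)\}\,dz$. Replacing one factor of the product measure therefore changes $D$ by at most $2\eta$. So $|D-\tilde D|\le4\eta$, and $|q-\tilde q|\le\eta$.

For (ii), $q$ is unchanged, and the two signs agree outside an event of probability $\phi_A$. ∎

We use the following relative deviation inequality (Boucheron et al., 2005, Section 5.1). Let $\mathcal C$ be a class of sets with shatter function $\mathcal S$. Let $P_m$ be the empirical law of $m$ i.i.d. observations, and put $\alpha=m^{-1}\log\{8n\,\mathcal S(2m)\}$. With probability at least $1-1/n$,

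$$
|P_m(H)-P(H)|\le2\sqrt{\alpha\max\{P(H),P_m(H)\}}\qquad\text{for all }H\in\mathcal C. \tag{S2}
$$

Suppose $A\times\mathbb R\in\mathcal C$ and $P(A),P_m(A)>0$. Let $\eta_A$ be the supremum of $|P_m(H\mid A)-P(H\mid A)|$ over sets $H\in\mathcal C$ contained in $A\times\mathbb R$. Each such difference is at most

$$
\frac{|P_m(H)-P(H)|+|P_m(A)-P(A)|}{\max\{P(A),P_m(A)\}}.
$$

So (S2) implies, simultaneously for all such $A$,

$$
\eta_A\le4\sqrt{\alpha/\max\{P(A),P_m(A)\}} . \tag{S3}
$$

Both of our examples use an outcome with two separated levels.

**Lemma 2 (Two-level outcomes).** *In a node, let $Z\sim\text{Bernoulli}(\lambda)$ be independent of a continuous variable $U$. Suppose $Y$ orders the pairs $(Z,U)$ lexicographically, and put $v=\lambda(1-\lambda)$.*

*(i) If $Z$ is independent of $(U,\mathbf 1_R)$, then $D=(1-2v)D_U$, where $D_U$ is the value of $D$ for the outcome $U$.*

*(ii) If $U$ is independent of $(Z,\mathbf 1_R)$, then $D=\operatorname{Cov}(\mathbf 1_R,Z)$.*

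*Proof.* Let $\psi=2F_U(U)-1$, where $F_U$ is the distribution function of $U$ in the node. Then $\Psi(Y)=(1-\lambda)\psi-\lambda$ when $Z=0$, and $\Psi(Y)=\lambda\psi+1-\lambda$ when $Z=1$. Averaging over $Z$ gives $(1-2v)\psi$. Averaging over $U$ gives $Z-\lambda$. Now apply (S1). ∎

### S1.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Fix a tree. Apply (S2) to boxes in $(U,Z,Y)$, both for its subsample and for the full sample. Then $\alpha=O(n^{-1}\log n)$. We work on the resulting event, which has probability at least $1-2/n$. Every node has at least $k$ observations. Hence, uniformly over nodes and for both samples, $\eta_A=o(1)$ and the ratio of empirical to population mass tends to one. By Lemma 1, $\hat G=G+o(1)$ uniformly.

Call a node *mixed* if it has the form $J\times\{0,1\}$, and let $h$ be the length of $J$. By Lemma 2, the gains in a mixed node for $Y^0=U+Z$ are

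$$
v\quad\text{for the split on }Z,\qquad t(1-t)(1-2v)^2\quad\text{for a split on }U. \tag{S4}
$$

The density of $Y^0$ in the node is at most $1/h$, so $\phi_A\le3\sigma_n/h$. Also, $(1-2v)^2/4-v$ is positive for $v<1-\sqrt3/2$ and negative for $1-\sqrt3/2<v\le1/4$. These two cases are $\lambda<\lambda^*$ and $\lambda>\lambda^*$.

(a) Every mixed node has $h\ge(1-o(1))k/n$, so its empirical gains are within $o(1)$ of (S4). The split at the sample median of $U$ has $t=1/2+o(1)$, and it is admissible whenever any split is. It beats the split on $Z$. By induction from the root, all nodes are mixed.

In the leaf containing $\mathbf x$, we have $P_A(Z=0)=1-\lambda$ and $P_A(Y\le1)=1-\lambda+O(\sigma_n/h)$. The corresponding full-sample proportions are $1-\lambda+o(1)$. They are bounded, so they converge in $L^1$. The trees are identically distributed, so the averages over trees also converge in $L^1$.

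(b) If $\lambda>\lambda^*$, apply (S4) at the root, where $h=1$. The split on $Z$ is admissible and wins.

Now suppose $n\sigma_n/k\to\infty$. Let $U_0,U_0'$ be independent standard uniforms. In any mixed node, an outcome with $Z=1$ falls below an independent outcome with $Z=0$ with probability at most

$$
P(1-|U_0-U_0'|\le\sigma_n|\epsilon-\epsilon'|)=o(1).
$$

So the split on $Z$ has gain $v-o(1)$, uniformly.

For a split on $U$, the difference between a right and a left outcome is $\zeta+Q$, where $0<\zeta\le h$. The variable $Q$ is symmetric, is independent of $\zeta$, and has density at most $1/(2\sigma_n)$. Thus $D/q=P(|Q|<\zeta)\le h/\sigma_n$, and $G\le\min(q,h^2/\sigma_n^2)$.

We claim that every mixed node has $h\ge(v/2)^{3/2}\sigma_n$. This holds at the root. In a node where it holds, the split on $Z$ is admissible because $n\sigma_n/k\to\infty$, so the node is not a leaf. If a split on $U$ wins, its gain is at least $v/2$. Then $q\ge v/2$ and $h\ge(v/2)^{1/2}\sigma_n$. Both children have length at least $qh$, which proves the claim.

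In both cases no leaf is mixed, and so $E\Omega_n\le2/n$ for large $n$. ∎

*Proof of Proposition 1.* Work on the same event. Center the score step functions $\varphi_N$ and their limit $\varphi$. Choose $t\in(0,1)$ with $\beta=|\int_0^t\varphi|>0$. Identify rank $r$ with the interval $((r-1)/N,r/N]$. A split in which one child has rank set $H$ reduces the SSE per observation by

$$
\frac{(\int_H\varphi_N)^2}{|H|(1-|H|)} .
$$

In a mixed node, the proportion with $Z=1$ is $\lambda+o(1)$, and these observations have the highest ranks. By the Cauchy–Schwarz inequality, the split on $Z$ scores at most $2\int_{1-\lambda}^1\varphi^2+o(1)$.

Consider the split after the $\lfloor tN\rfloor$ smallest values of $U$. Its left rank set differs from $(0,t)$ by a set of measure at most $2\lambda+o(1)$. It therefore scores at least $4(\beta-\|\varphi\|_2\sqrt{2\lambda})_+^2-o(1)$. For small $\lambda$ this is the larger score. If also $\lambda<\min(t,1-t)$, this split is admissible whenever the split on $Z$ is. All nodes are thus mixed, and the proof ends as in part (a). ∎

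### S1.3 Proof of Theorem 3

Let $F_A$ be the distribution function of $Y$ in $A$, and let $G_A^*$ be the supremum of $G$ over all splits of $A$. For a node $A$ and a partition $\Pi$, define

$$
e(A)=E_A\int\{F_A(y)-F(y\mid\mathbf X)\}^2dy,\qquad e(\Pi)=\sum_{A\in\Pi}P(A)e(A).
$$

Nodes of probability zero are omitted. Since $F_A(y)=E_AF(y\mid\mathbf X)$, refining $\Pi$ cannot increase $e(\Pi)$.

The next lemma shows that a node with large error has a split with large gain, and that the total gain is limited.

**Lemma 3 (Error, gain and information).**

*(i) In model (3) with $E|\varepsilon|<\infty$, $2e(A)\le\sqrt{G_A^*}$.*

*(ii) For any law of $(\mathbf X,Y)$ and any fixed finite tree, let $G_A$ be the gain of the split made at the internal node $A$. Then*

$$
\sum_AP(A)G_A\le\tfrac23\,\mathrm{MI}(\mathbf X;Y).
$$

*Proof.* (i) For any distribution function $F$, the integral $\int F(1-F)$ is half the mean absolute difference of two independent draws. Therefore

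$$
2e(A)=E_A|Y'-Y|-E|\varepsilon'-\varepsilon|\le E_A\big[\operatorname{sgn}(Y'-Y)\{f(\mathbf X')-f(\mathbf X)\}\big].
$$

Write $f_j(x)=f_j(0)+\int\mathbf 1(x>s)\,d\mu_j(s)$, where the signed measures $\mu_j$ have total variations summing to at most one. By symmetry, the right side equals $2\sum_j\int D(j,s)\,d\mu_j(s)$. By (S1), this is at most $\sqrt{G_A^*}$.

(ii) By the randomized probability integral transform, $\Psi(Y)$ is the conditional mean given $Y$ of a variable uniform on $[-1,1]$. Jensen's inequality gives

$$
E_Ae^{z\Psi(Y)}\le\frac{\sinh z}z\le e^{z^2/6}.
$$

The variational formula for Kullback–Leibler divergence then gives, for any outcome law $Q$,

$$
\mathrm{KL}(Q\,\|\,F_A)\ge\sup_z\{zE_Q\Psi-z^2/6\}=\tfrac32(E_Q\Psi)^2 .
$$

By (S1), the means of $\Psi$ in the two children are $-D/t$ and $D/(1-t)$. The information within $A$ between $Y$ and the child label is thus

$$
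t\,\mathrm{KL}(F_L\|F_A)+(1-t)\,\mathrm{KL}(F_R\|F_A)\ge\tfrac32\Big(\frac{D^2}t+\frac{D^2}{1-t}\Big)=\tfrac32G_A .
$$

Multiply by $P(A)$ and sum over internal nodes. By the chain rule, the left side becomes the information between $Y$ and the leaf label. This is at most $\mathrm{MI}(\mathbf X;Y)$. ∎

*Proof of Theorem 3.* By convexity of the loss, it suffices to treat one tree. Let $\Pi_l$ be its partition after $l$ levels, with earlier leaves carried forward.

Let $\mathcal C$ consist of the sets $A\times J$, where $A$ is an intersection of at most $K_n$ coordinate half-spaces and $J$ is an interval. Then $\mathcal S(2n)\le\{2p(2n+1)\}^{K_n}(2n+1)^2$, so $\alpha\le Cn^{-1}\log^2n$. With probability at least $1-2/n$, (S3) holds for both the subsample and the full sample. On this event, for either sample and every $l\le K_n$, the Cauchy–Schwarz inequality gives

$$
\sum_{A\in\Pi_l}P(A)\eta_A\le4\sqrt{\alpha2^{K_n}}\le\frac C{\log^4n}. \tag{S5}
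$$

Let $A\in\Pi_l$ with $l<K_n$, and put $G_A=0$ if $A$ is not split. Every split of $A$ either divides the subsample as some admissible candidate does, or has $\hat G=0$. Lemma 1 therefore gives $G_A^*\le G_A+18\eta_A$. Apply Lemma 3(ii) to the realized tree and average over levels. For some $l<K_n$,

$$
\sum_{A\in\Pi_l}P(A)G_A^*\le\frac{2\,\mathrm{MI}(\mathbf X;Y)}{3K_n}+\frac C{\log^4n}. \tag{S6}
$$

Lemma 3(i) and Jensen's inequality now give

$$
e(\Pi_{K_n})\le e(\Pi_l)\le\sqrt{\frac{\mathrm{MI}(\mathbf X;Y)}{6K_n}}+\frac C{\log^2n}.
$$

It remains to account for estimating $F_A$. Given the training data and the tree, the loss is

$$
e(\Pi_{K_n})+\sum_{A\in\Pi_{K_n}}P(A)\int(\hat F_A-F_A)^2dy .
$$

On our event, the part of the loss from $|y|\le\log n$ is at most $e(\Pi_{K_n})+C/\log^3n$, by (S5) for the full sample. Off the event, that part is at most $2\log n$. The part from $|y|>\log n$ is always at most

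$$
\max_i(|Y_i|-\log n)_++E(|Y|-\log n)_+ ,
$$

whose expectation is $O(1/n)$ by the tail assumption. Taking expectations completes the proof. ∎

### S1.4 Proof of Theorem 4

Throughout, $\kappa_0$ is sufficiently small and $n_0$ is sufficiently large. We first construct a sequence of signs, each of which weakly predicts the conditional rank of a hidden variable given the earlier signs.

Let $U\sim\text{Uniform}(0,1)$ and $\psi_0=2U-1$. For $b=\pm1$, put

$$
g_b(x)=x-\tfrac12\kappa b(1-x^2).
$$

Generate $\xi_1,\dots,\xi_K\in\{-1,1\}$ recursively by

$$
P(\xi_{j+1}=b\mid U,\xi_1,\dots,\xi_j)=\tfrac12(1+\kappa b\psi_j),\qquad\psi_{j+1}=g_{\xi_{j+1}}(\psi_j).
$$

Write $\xi_{1:j}=(\xi_1,\dots,\xi_j)$ and $\rho_j=\prod_{i\le j}(1+\kappa\xi_i\psi_{i-1})$.

**Lemma 4 (Properties of the signs).**

*(i) The string $\xi_{1:j}$ is uniform on $\{-1,1\}^j$. Given this string, the density of $U$ evaluated at $U$ is $\rho_j$, and $\psi_j$ is an increasing function of $U$ that is uniform on $[-1,1]$.*

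*(ii) For $j+l\le K$,*

$$
\Big|E(\psi_j\mid\xi_{1:j+l})-\frac\kappa3\sum_{i=1}^l\xi_{j+i}\Big|\le\frac{l^2\kappa^2}2 .
$$

*(iii) We have $P(\max_{j\le K}\rho_j>\Lambda)\le2\kappa^5$, where*

$$
\log\Lambda=K\kappa^2/6+CK\kappa^3+3\sqrt{K\kappa^2\log(1/\kappa)}+4\log(1/\kappa).
$$

*Proof.* (i) The map $g_b$ is an increasing bijection of $[-1,1]$ with derivative $1+\kappa bx$. By the chain rule, the joint density of $(U,\xi_{1:j})$ at $(u,b_1,\dots,b_j)$ is

$$
2^{-j}(g_{b_j}\circ\dots\circ g_{b_1})'(2u-1).
$$

Its integral over $u$ is $2^{-j}$. A change of variables gives the remaining claims.

(ii) We have

$$
\psi_j=\psi_{j+l}+\frac\kappa2\sum_{i=1}^l\xi_{j+i}(1-\psi_{j+i-1}^2).
$$

Each step moves $\psi$ by at most $\kappa/2$, so $|\psi_{j+i-1}^2-\psi_{j+l}^2|\le l\kappa$. Given $\xi_{1:j+l}$, the variable $\psi_{j+l}$ has mean $0$ and second moment $1/3$. The bound follows.

(iii) Direct calculation gives

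$$
1-g_b(x)^2=(1-x^2)\{1+\kappa bx-\tfrac14\kappa^2(1-x^2)\}.
$$

Expanding the logarithms, uniformly in $|x|<1$,

$$
\log(1+\kappa bx)-\frac23\log\frac{1-g_b(x)^2}{1-x^2}=\frac{\kappa^2}6+\frac13(\kappa bx-\kappa^2x^2)+O(\kappa^3).
$$

Let $S_j=\sum_{i\le j}(\kappa\xi_i\psi_{i-1}-\kappa^2\psi_{i-1}^2)$. This is a martingale for the filtration generated by $(U,\xi_{1:j})$, with increments bounded by $2\kappa$. Summing the expansion and using $\log(1-\psi_j^2)\le0$ gives

$$
\log\rho_j\le K\kappa^2/6+CK\kappa^3+\tfrac13S_j-\tfrac23\log(1-\psi_0^2).
$$

By the maximal Azuma inequality, $\max_jS_j$ exceeds $\sqrt{40K\kappa^2\log(1/\kappa)}$ with probability at most $\kappa^5$. Also $P(1-\psi_0^2<\kappa^5)\le\kappa^5$. Outside these two events, $\max_j\rho_j\le\Lambda$. ∎

*Proof of Theorem 4.* If $C_0$ is large enough, (4) implies $\sigma\le\kappa^{10}/\Lambda\le\kappa^{10}$.

**Step 1: The model.** Put

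$$
r=\lceil\kappa^{-1/2}\rceil,\qquad d=2r,\qquad\delta=\kappa^3,\qquad\lambda=(1-\kappa^{1/4})\,d\kappa/6=O(\kappa^{1/2}).
$$

Let $Z\sim\text{Bernoulli}(\lambda)$. Given $Z$, let $V$ be uniform among the vectors in $\{0,1\}^d$ with exactly $r+Z$ ones. Let $W_1\sim\text{Uniform}(0,1-\delta)$ and $\epsilon\sim N(0,1)$. Take $(U,\xi)$, $(Z,V)$, $W_1$ and $\epsilon$ to be independent. The covariates are:

- $V_1,\dots,V_d$;
- $W_1$ and $W_2=W_1+\delta U$;
- $n^2$ copies of $H_*=\mathbf 1(\xi_1=1)$;
- for each sign string $w$ of length $0\le|w|\le K-2$, $n^2$ copies of
$$
H_w=\mathbf 1\{\xi_{1:|w|}=w,\ \xi_{|w|+1}=\xi_{|w|+2}\}.
$$

There are $2^{K-1}\le n$ distinct $H$ covariates, so $p\le n^4$. Define

$$
Y=Y^0+\sigma\epsilon,\qquad Y^0=\frac{1-2\delta}d\sum_{i=1}^dV_i+\delta(W_2-W_1)=c+aZ+\delta^2U,
$$

where $c=(1-2\delta)/2$ and $a=(1-2\delta)/d$. The coefficients have $\ell_1$ norm one, so the model lies in $\mathcal M_n(\sigma)$. Since $a\ge2\delta^2$, the outcome $Y^0$ orders $(Z,U)$ lexicographically.

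**Step 2: Population gains.** Consider a node defined by the value of $\xi_{1:j}$, where $j<K$. We compute the gains for $Y^0$. By Lemma 4(i), the centered rank of $U$ in this node is $\psi_j$. Put $v=\lambda(1-\lambda)$.

One $H$ covariate splits the node according to $\xi_{j+1}$. It is $H_*$ if $j=0$, and $H_w$ with $w=\xi_{1:j-1}$ otherwise. Call this the *leading split*. It has

$$
|D_U|=E_A\big[\tfrac12(1+\kappa\psi_j)\psi_j\big]=\kappa/6,\qquad q=1/4 .
$$

By Lemma 2(i), its gain is

$$
(1-2v)^2\kappa^2/9\ge(1-C\kappa^{1/2})\,\kappa^2/9 .
$$

Any other $H$ covariate that is not constant in the node is an $H_w$ for which $w$ extends $\xi_{1:j}$ by some number $i\ge0$ of signs. The event $H_w=1$ has conditional probability $2^{-i-1}$. It consists of two equally likely strings, ending in $(1,1)$ and $(-1,-1)$. These last two signs cancel on averaging in Lemma 4(ii), so

$$
|E_A(\psi_j\mid H_w=1)|\le i\kappa/3+(i+2)^2\kappa^2/2 .
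$$

Since $\max_{i\ge0}i^2/(2^{i+1}-1)=3/5$, the gain is at most

$$
\frac{\{i\kappa/3+(i+2)^2\kappa^2/2\}^2}{2^{i+1}-1}\le\Big(\frac35+C\kappa\Big)\frac{\kappa^2}9 .
$$

For a split on $V_i$, Lemma 2(ii) gives $D=v/d$, and $q=1/4-\lambda^2/d^2$. Its gain is at most

$$
(1-\kappa^{1/4})^2(1+C\kappa^2)\,\kappa^2/9 .
$$

A split on $W_1$ has $D=0$. Comparing a split on $W_2$ with the split on $W_1$ at the same threshold $s$, (S1) gives

$$
G\le|D|\le P_A(W_1\le s<W_2)\le2\kappa^3 .
$$

Thus the gain of the leading split exceeds that of every different split by at least $\kappa^{9/4}/9$.

**Step 3: The effect of the noise.** Draw $(U,\xi,W_1)$ for a test point, independently of the training data. Let $A_j$ be the set of observations that share its first $j$ signs.

For any pair of observations, $|Y^0-Y^{0\prime}|\ge\delta^2|U-U'|$. Separating the points at which the density exceeds $\Lambda$ gives

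$$
P_{A_j}(|U-U'|\le z)\le P_{A_j}(\rho_j>\Lambda)+2\Lambda z .
$$

Taking $z=\sigma|\epsilon-\epsilon'|/\delta^2$ and averaging,

$$
\phi_{A_j}\le P\Big(\max_{i\le K}\rho_i>\Lambda\,\Big|\,\xi_{1:j}\Big)+3\kappa^4 .
$$

The first term is a nonnegative martingale in $j$ with mean at most $2\kappa^5$. By Doob's inequality, with probability at least $1-2\kappa$,

$$
\phi_{A_j}\le4\kappa^4\qquad\text{for all }j\le K. \tag{S7}
$$

**Step 4: Sampling error.** Fix a tuning and one tree. Let $j_0$ be the least $j\ge0$ with $m2^{-j}\le\kappa^{-12}$. Then $j_0\le K$. Given the test point, the number $N_j$ of subsample observations in $A_j$ is $\text{Binomial}(m,2^{-j})$. Given $N_j$ as well, these observations are i.i.d. from $P_{A_j}$.

Let $\eta_j$ be the largest difference between their empirical law and $P_{A_j}$ on the sets $L\times J$ and $R\times J$, over all splits and intervals. Put $\eta_j=1$ if $N_j=0$.

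Encode the signs by $\Xi=\sum_{i\le K}2^{-i}\xi_i$. Each event $H_w=1$ is a union of two intervals of $\Xi$. Every set in the definition of $\eta_j$ is therefore a disjoint union of at most three boxes in $(\Xi,V,W_1,W_2,Y)\in\mathbb R^{d+4}$. These boxes have VC dimension $2(d+4)$.

For a class of VC dimension $\nu$, the expected uniform deviation of an empirical law of $N$ observations is at most $C\sqrt{\nu/N}$ (Vershynin, 2018, Theorem 8.3.23). Since $E(N_j+1)^{-1}\le2^j/m$,

$$
\sum_{j<j_0}E\eta_j\le C\sum_{j<j_0}\sqrt{d\,2^j/m}\le C\sqrt d\,\kappa^6\le C\kappa^5 .
$$

By Markov's inequality, with probability at least $1-C\kappa$,

$$
\eta_j\le\kappa^4\qquad\text{for all }j<j_0. \tag{S8}
$$

Under (S7) and (S8), Lemma 1 shows that the empirical gains in each $A_j$, $j<j_0$, are within $25\kappa^4$ of the gains in Step 2. The leading split thus has the largest empirical gain.

**Step 5: The tree rarely separates the two groups.** Draw $V^0$ uniformly among vectors with $r$ ones. Change a uniformly chosen zero to one, and call the result $V^1$. Combine these with the same test values $(U,\xi,W_1)$ to form covariate vectors $\mathbf X^0$ and $\mathbf X^1$. Then $\mathbf X^z$ has the law of $\mathbf X$ given $Z=z$. We claim that

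$$
P(\mathbf X^0\text{ and }\mathbf X^1\text{ lie in different leaves})\le C\kappa^{1/4}. \tag{S9}
$$

Early stopping and pruning only merge leaves, so we may assume that neither is used.

Suppose first that $\textit{mtry}/p<n^{-3/2}$. The tree has at most $2n$ nodes. The probability that any of them is offered a coordinate of $V$ is at most $2dn^{-1/2}\le\kappa$. This proves (S9) in this case.

Suppose now that $\textit{mtry}/p\ge n^{-3/2}$. A node misses all $n^2$ copies of a given covariate with probability at most

$$
(1-\textit{mtry}/p)^{n^2}\le e^{-\sqrt n}.
$$

So, outside an event of probability $C\kappa$, both (S7) and (S8) hold, and the leading split is offered at every $A_j$, $j<j_0$, that the tree reaches.

Follow the test point from the root $A_0$. If the leading split of $A_j$ is admissible, it is chosen, and $A_{j+1}$ is a node. If it is not admissible, then $N_j<3k$, because by (S8) each of its children holds at least $N_j/3$ observations. In that case at most two leaves lie below $A_j$.

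In either case, $\mathbf X^0$ and $\mathbf X^1$ reach a common node, with no earlier split on $V$, below which there are at most $N^*=2+N_{j_0}$ leaves. Note that $EN^*\le2+\kappa^{-12}$.

Condition on everything except $V^0$ and $V^1$. The rest of the tree then acts as a decision tree on $V$ with at most $N^*$ leaves. It never queries a coordinate twice on one path. Put $l=\lceil\sqrt r\rceil\le r/2$. During the first $l$ queries of $V^0$, each possible answer has conditional probability at most $r/(2r-l)\le2/3$. Hence the path of $V^0$ makes more than $l$ queries with probability at most $N^*(2/3)^l$.

If the path makes at most $l$ queries, the changed coordinate is among them with probability at most $l/r$. If it is not among them, the two points share a leaf. The probability in (S9) is therefore at most

$$
C\kappa+(2+\kappa^{-12})(2/3)^l+l/r\le C\kappa^{1/4}.
$$

**Step 6: The CRPS of the forest.** Averaging (S9) over trees gives, for every $y$,

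$$
E|\hat F(y\mid\mathbf X^1)-\hat F(y\mid\mathbf X^0)|\le C\kappa^{1/4}.
$$

Let $y\in[c+\delta,c+a-\delta]$. Since $\sigma\le\kappa^{10}$, we have $F(y\mid\mathbf X^0)\ge1-\kappa$ and $F(y\mid\mathbf X^1)\le\kappa$. The errors $e_z=\hat F(y\mid\mathbf X^z)-F(y\mid\mathbf X^z)$ thus satisfy $E(e_1-e_0)\ge1-C\kappa^{1/4}$. Moreover,

$$
(1-\lambda)e_0^2+\lambda e_1^2\ge\lambda(1-\lambda)(e_1-e_0)^2 .
$$

Taking expectations, applying Jensen's inequality and integrating over $y$ gives

$$
\mathcal E\ge(a-2\delta)\,\lambda(1-\lambda)\,(1-C\kappa^{1/4})^2\ge(1-C_0\kappa^{1/4})\,\kappa/6 .\qquad∎
$$

### S1.5 Proof of Theorem 2

Write $\ell=\log(1/\sigma)$. The Gaussian law maximizes entropy for a given variance, and $\operatorname{Var}f(\mathbf X)\le1$. Every model in $\mathcal M_n(\sigma)$ therefore has

$$
\mathrm{MI}(\mathbf X;Y)\le\tfrac12\log(1+\sigma^{-2})\le\ell+1 .
$$

Since $K_n\sim\log_2n$, Theorem 3 gives the upper bounds in (a) and (c), and sufficiency in (b). The lower bounds follow from Theorem 4.

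(a) Fix $\gamma\in(0,1)$ and take $\kappa=(1-\gamma)\sqrt{6\ell/K}$. Then $\kappa\to0$, eventually $\kappa\ge1/\log n$, and $\log(1/\kappa)=o(\ell)$. The right side of (4) is $(1-\gamma)^2\ell+o(\ell)$, so (4) holds for large $n$. Hence $\mathcal R_n\ge(1-\gamma-o(1))\sqrt{\ell/(6K)}$. Let $\gamma\downarrow0$.

(b) Suppose $\ell\ge\gamma K$ along a subsequence, for some $\gamma>0$. Fix $\kappa\le\kappa_0$ with $\kappa^2/6+C_0\kappa^3<\gamma$ and $C_0\kappa^{1/4}\le1/2$. Then (4) eventually holds along the subsequence, and there $\mathcal R_n\ge\kappa/12$.

(c) Take $\kappa=6\tau(1+C\tau^{1/4})$, with $C$ large enough that the bound in Theorem 4 exceeds $\tau$ for all small $\tau$. Fix $\gamma\in(0,1)$, and let $n=2^K$ with

$$
K=\Big\lfloor\frac{(1-\gamma)\ell}{\kappa^2/6+C_0\kappa^3}\Big\rfloor .
$$

For small $\sigma$, all conditions of Theorem 4 hold, so $n^*(\tau,\sigma)>2^K$. Let $\sigma\downarrow0$ and then $\gamma\downarrow0$. ∎

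### S1.6 Proof of Proposition 2

The bound (S5) and the treatment of leaf estimation in Section S1.3 hold for any splitting rule. It is enough to bound $e(\Pi_{K_n})$ on an event of probability $1-O(1/n)$.

**QRF.** We follow the recursion of Klusowski and Tian (2024). Let $\tilde Y$ be $Y$ clipped to $[-\log n,\log n]$. With probability $1-O(1/n)$, no training outcome is clipped. Also $E(\tilde Y\mid\mathbf X)=f(\mathbf X)+O(1/n)$ uniformly.

Apply Lemma 1(i) with the kernel $(\tilde y'-\tilde y)/(2\log n)$. It shows that the SSE reduction per observation is within $C\eta_A\log^2n+C/n$ of

$$
\Gamma=\operatorname{Cov}_A(\mathbf 1_R,f)^2/q ,
$$

which is the reduction in the population variance of $f$. With the measures $\mu_j$ from Lemma 3,

$$
\operatorname{Var}_Af=\sum_j\int\operatorname{Cov}_A\{\mathbf 1(X_j>s),f\}\,d\mu_j(s)\le\tfrac12\sqrt{\sup\Gamma}.
$$

Put $v_l=\sum_{A\in\Pi_l}P(A)\operatorname{Var}_Af$. This sequence is nonincreasing. By (S5) and Jensen's inequality, there is an absolute constant $C_1$ with

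$$
v_{l+1}\le v_l-4v_l^2+C_1/\log^2n .
$$

If $v_{K_n}^2>C_1/\log^2n$, then $v_{l+1}\le v_l-v_l^2$ for all $l<K_n$. This gives $1/v_{l+1}\ge1/v_l+1$, and so $v_{K_n}\le1/K_n$. In either case $v_{K_n}\le C/\log n$. Finally,

$$
2e(A)\le E_A|f(\mathbf X)-f(\mathbf X')|\le\sqrt{2\operatorname{Var}_Af},
$$

so $e(\Pi_{K_n})\le C/\sqrt{\log n}$.

**Binned WRF.** Given the subsample, $b$ is a fixed nondecreasing function with at most $2M$ values. Intervals of $b(Y)$ correspond to intervals of $Y$. Hence (S6) holds for the gains of $b(Y)$, with the mutual information replaced by $\log(2M)$.

The signs of $b(Y')-b(Y)$ and $Y'-Y$ agree unless $b(Y)=b(Y')$. The proof of Lemma 3(i) therefore gives

$$
2e(A)\le\sqrt{G_A^*}+E_A\big[|Y-Y'|\,\mathbf 1\{b(Y)=b(Y')\}\big], \tag{S10}
$$

where $G_A^*$ now refers to $b(Y)$.

Each level set of $b$ is a single point or an open interval of empirical mass at most $1/M$. By (S3) at the root, each such interval has probability at most $2/M$. Let $\omega(y)$ be the length of the part of the level set of $y$ that lies in $[-\sqrt M,\sqrt M]$. Then $E\omega(Y)\le4/\sqrt M$. When $b(Y)=b(Y')$,

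$$
|Y-Y'|\le\omega(Y)+(|Y|-\sqrt M)_++(|Y'|-\sqrt M)_+ .
$$

Also $E(|Y|-\sqrt M)_+\le EY^2/\sqrt M\le C/\sqrt M$. The last term of (S10), averaged over any partition, is thus at most $C/\sqrt M$. Combining this with (S6) and Jensen's inequality,

$$
e(\Pi_{K_n})\le\sqrt{\frac{\log(2M)}{6K_n}}+\frac C{\sqrt{\log n}}\le C\sqrt{\frac{\log\log n}{\log n}} .\qquad∎
$$
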